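\documentclass{article}
\usepackage{times,amsmath,amssymb,cite}

\newcommand{\eod}{{${}$\\}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\risk}{{\mathbf R}}
\newcommand{\slabel}{{\mathcal L}}
\newcommand{\data}{{\mathcal D}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bI}{{\mathbb I}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\radem}{{\mathcal R}}
\newcommand{\minrisk}{{\risk_{\cF,\data}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Falsification and held-out data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Balduzzi's two bounds on the risk of a
predictor in terms of the hypotheses its repertoire falsifies. The original
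proofs import the empirical VC-entropy bound and the empirical Rademacher bound.
We obtain both from one comparison: each predictor is compared with a pessimistic
predictor chosen without looking at a random part of the sample. The argument
needs no ghost sample, no bounded differences inequality and no concentration of
VC-entropy. Its only exponential estimate concerns a single coin toss. It also
improves the constants in both bounds.
\end{abstract}

\section{Introduction}

This note gives an elementary explanation of why a theory that fits the data, and
could have fitted little else, predicts well.

Suppose a learner sees a sample $\data$ of $l$ independent inputs with labels
$\slabel$, and picks a predictor $f$ from a repertoire $\cF$. Balduzzi
\cite{balduzzi:11} measures how much $\cF$ rules out by the effective information
$ei$ of a map $\minrisk$ called the min-risk. (Definitions are recalled below.)
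His main results, Corollaries 13 and 18 of \cite{balduzzi:11}, bound the gap
between risk and empirical risk. Written with natural logarithms, they say that
each of
\begin{align}
\risk(f)-\risk(f,\data,\slabel)
 &\le \sqrt{6\ln 2}\,\sqrt{1-\frac{ei(\minrisk,0)}{l}}
      +\sqrt{\frac{\ln(2/\delta)}{l}},\label{e:old-vc}\\
\risk(f)-\risk(f,\data,\slabel)
 &\le 1-2\sum_\epsilon \epsilon\cdot 2^{-ei(\minrisk,\epsilon)}
      +\sqrt{\frac{2\ln(2/\delta)}{l}}\label{e:old-rad}
\end{align}
holds with probability at least $1-\delta$. The derivations there are changes of
variable. The probabilistic work is done by two separate theorems, quoted from
\cite{boucheron:00} and \cite{bousquet:04}.

We do that work directly. The difficulty is that $f$ depends on the whole sample,
so its errors are not independent. We therefore hold out a random subset of the
sample and use the rest to choose a predictor that has high risk and yet looks
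accurate. Its errors on the held-out points \emph{are} independent. Comparing $f$
with this predictor and averaging over the subset proves
Theorem~\ref{t:holdout}, in \S\ref{s:slt}.

In \S\ref{s:fals} we express the theorem in terms of falsification.
Corollaries~\ref{t:vcb} and \ref{t:radb} give \eqref{e:old-vc} and
\eqref{e:old-rad} on a single event and for all $f\in\cF$, with $6$ replaced by
$2$ and with both confidence terms replaced by $\sqrt{\ln(1/\delta)/l}$. The two
quoted theorems are proved along the way.

\textbf{Related work.}
Boucheron, Lugosi and Massart \cite{boucheron:00} base their bound on the
concentration of VC-entropy, which they prove using a logarithmic Sobolev
inequality and Han's inequality. The later account of falsification in
\cite{balduzzi:14} relies on the same two theorems as \cite{balduzzi:11}.

The shortest earlier route we know goes through Rademacher complexity
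\cite{koltchinskii:01,bartlett:02,bousquet:04}. It compares the expected largest
gap with the expected complexity by symmetrizing against a ghost sample, removes
the expectations with McDiarmid's inequality \cite{mcdiarmid:89}, and passes to
VC-entropy by Massart's lemma \cite{massart:00}. Even if McDiarmid's inequality
is applied only once, to the difference of the two quantities, the confidence
term is $\sqrt{2\ln(1/\delta)/l}$. This gives \eqref{e:old-rad}, but not
\eqref{e:old-vc} when $\delta$ and the entropy are small. We replace the first two
steps and keep the last. Other proofs of VC bounds, such as those of Catoni
\cite{catoni:04} and Portier \cite{portier:26}, use an auxiliary sample and count
labelings of more points than were observed.

Several ingredients are borrowed. Measuring capacity by refitting after flipping
labels appears in Bartlett, Boucheron and Lugosi \cite{bartlett:02}. Controlling
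an average of dependent sums by convexity is Hoeffding's device for
$U$-statistics \cite{hoeffding:63}, and was applied to hold-out estimates by Blum,
Kalai and Langford \cite{blum:99}. What we have not seen elsewhere is the
comparison \eqref{e:compare}, and the confidence term that results from it.

\section{Measurement}
\label{s:meas}

We work in the setting of \cite{balduzzi:11}. Only deterministic measurements are
needed, and for these effective information is a logarithmic count.

\begin{defn}
Let $g$ be a function on a finite set $S$. The \textbf{effective information} of
an output $z\in g(S)$ is
\begin{equation*}
ei(g,z):=\log_2|S|-\log_2|g^{-1}(z)|.
\end{equation*}
\end{defn}
Thus $2^{-ei(g,z)}$ is the probability that a uniformly random input yields $z$.

\subsection{Risk}

Let $\X$ be finite, let $\Y=\{-1,+1\}$, and let $\Sigma$ be the set of all
\emph{hypotheses} $\sigma:\X\to\Y$. Fix a nonempty repertoire $\cF\subset\Sigma$,
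a supervisor $\sigma^*\in\Sigma$ and a distribution $P$ on $\X$. The sample
$\data=(x_1,\ldots,x_l)$ consists of independent draws from $P$. Write
$\sigma\data=(\sigma(x_1),\ldots,\sigma(x_l))$, so that the observed labels are
$\slabel=\sigma^*\data$.

\begin{defn}
The \textbf{risk} of $f$, and its \textbf{empirical risk} against labels
$y\in\Y^l$, are
\begin{equation*}
\risk(f):=P\{x: f(x)\ne\sigma^*(x)\},\qquad
\risk(f,\data,y):=\frac1l\sum_{i=1}^l\bI\big[f(x_i)\ne y_i\big].
\end{equation*}
\end{defn}
Since labels are signs,
\begin{equation}
\label{e:corr}
1-2\risk(f,\data,y)=\frac1l\sum_{i=1}^l y_if(x_i).
\end{equation}

We write $\bE_\data$ for expectation over the sample. The symbols $\bE_y$,
$\bE_\sigma$ and $\bE_T$ denote uniform averages over $y\in\Y^l$,
$\sigma\in\Sigma$ and $T\subset\{1,\ldots,l\}$, with the sample held fixed.

\section{Statistical learning theory}
\label{s:slt}

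A repertoire has low capacity if it fits random labels badly.

\begin{defn}
The \textbf{misfit} of $\cF$ on $\data$ is
\begin{equation*}
\mu(\cF,\data):=\bE_y\min_{f\in\cF}\risk(f,\data,y).
\end{equation*}
\end{defn}
By \eqref{e:corr}, $1-2\mu$ is the usual Rademacher average, with an independent
sign at each position in the sample.

Besides the inequalities of Jensen and Markov, we use one standard fact
\cite{hoeffding:63}.

\begin{lem}[Hoeffding's lemma for a coin]\label{t:coin}\eod
If $B\in\{0,1\}$ has mean $p$, then $\bE\,e^{\lambda(p-B)}\le e^{\lambda^2/8}$
for all $\lambda\in\bR$.
\end{lem}

\noindent
Proof: The logarithm of the left side is
$\psi(\lambda)=\lambda p+\ln(1-p+pe^{-\lambda})$. It satisfies
$\psi(0)=\psi'(0)=0$ and $\psi''=u(1-u)\le\frac14$, where
$u=pe^{-\lambda}/(1-p+pe^{-\lambda})$.
$\blacksquare$

\begin{thm}[hold-out bound]\label{t:holdout}\eod
Let $0<\delta<1$. With probability at least $1-\delta$, every $f\in\cF$ satisfies
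\begin{equation*}
\risk(f)\le\risk(f,\data,\slabel)+\big[1-2\mu(\cF,\data)\big]
+\sqrt{\frac{\ln(1/\delta)}{l}}.
\end{equation*}
\end{thm}

\noindent
Proof: Let $b_i(f)=\bI[f(x_i)\ne\sigma^*(x_i)]$. For each
$T\subset\{1,\ldots,l\}$, let $f_T\in\cF$ maximize the score
\begin{equation*}
s_T(f):=|T|\cdot\risk(f)-\sum_{i\notin T}b_i(f),
\end{equation*}
with ties broken by a fixed ordering of $\cF$. Put
\begin{equation*}
Z_T:=\sum_{i\in T}\big(\risk(f_T)-b_i(f_T)\big),\qquad Z:=\bE_T Z_T.
\end{equation*}

Let $\slabel^T$ be $\slabel$ with the labels in $T$ flipped. Against these labels
a predictor $f$ makes $|T|-\sum_{i\in T}b_i(f)+\sum_{i\notin T}b_i(f)$ errors.
Hence, for every $f\in\cF$,
\begin{equation}
\label{e:compare}
s_T(f)\;\le\; s_T(f_T)\;=\;Z_T+|T|-l\cdot\risk(f_T,\data,\slabel^T).
\end{equation}
Average over $T$. Each index belongs to half of the subsets, and $\slabel^T$ is
uniform on $\Y^l$, so
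\begin{equation}
\label{e:average}
\frac l2\Big(\risk(f)-\risk(f,\data,\slabel)\Big)
\;\le\; Z+\frac l2-l\cdot\mu(\cF,\data).
\end{equation}

It remains to bound $Z$. Fix $T$ and condition on $(x_i)_{i\notin T}$. This
determines $f_T$, and the $b_i(f_T)$ with $i\in T$ are then independent coins of
mean $\risk(f_T)$. Lemma~\ref{t:coin} gives
$\bE_\data\,e^{\lambda Z_T-\lambda^2|T|/8}\le1$. By Jensen's inequality,
\begin{equation*}
\bE_\data\,e^{\lambda Z-\lambda^2l/16}
\;\le\;\bE_T\,\bE_\data\,e^{\lambda Z_T-\lambda^2|T|/8}\;\le\;1.
\end{equation*}
Take $\lambda=4\sqrt{\ln(1/\delta)/l}$. By Markov's inequality, with probability
at least $1-\delta$,
\begin{equation*}
Z\le\frac{\lambda l}{16}+\frac{\ln(1/\delta)}{\lambda}
=\frac12\sqrt{l\ln(1/\delta)}.
\end{equation*}
Substitute into \eqref{e:average} and divide by $l/2$.
$\blacksquare$

\medskip
One can think of $f_T$ as the choice of a critic who knows every true risk, sees
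the data outside $T$, and looks for the most misleading predictor in $\cF$.
Inequality \eqref{e:average} holds for every sample, and reads
\begin{equation*}
\begin{matrix}
\risk(f)-\risk(f,\data,\slabel) & \le & 1-2\mu & + & 2Z/l\\[1mm]
\Big(\mbox{overfitting}\Big) & \le &
\Big(\mbox{fit to noise}\Big) & + &
\Big(\mbox{critic's luck on held-out data}\Big).
\end{matrix}
\end{equation*}
The critic is only a device of the proof. The learner holds nothing out and never
computes $f_T$.

\section{Falsification}
\label{s:fals}

We now show that a repertoire which falsifies many hypotheses has large misfit.
Both propositions in this section hold for every sample.

\begin{defn}
The \textbf{min-risk} is the map
\begin{equation*}
\minrisk:\Sigma\to\bR:\sigma\mapsto\min_{f\in\cF}\risk(f,\data,\sigma\data).
\end{equation*}
\end{defn}
The hypotheses that $\cF$ \emph{falsifies} are those with positive min-risk.

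\subsection{Empirical VC entropy}

Let $\cF\data=\{f\data:f\in\cF\}$ be the set of labelings of the sample that $\cF$
realizes. The empirical \textbf{VC-entropy} is
$\cV(\cF,\data):=\log_2|\cF\data|$. The inequality below is Massart's lemma
\cite{massart:00}, with its usual proof. The identity is the count in
\cite{balduzzi:11}, adjusted to allow repeated inputs.

\begin{prop}[misfit via VC-entropy]\label{t:vc}\eod
If $\data$ contains $k\le l$ distinct inputs, then
\begin{equation*}
1-2\mu(\cF,\data)\le\sqrt{\frac{2\ln2\cdot\cV(\cF,\data)}{l}}
\qquad\mbox{and}\qquad
\cV(\cF,\data)=k-ei(\minrisk,0).
\end{equation*}
\end{prop}

\noindent
Proof: Put $\rho=1-2\mu(\cF,\data)$. By \eqref{e:corr},
$l\rho=\bE_y\max_{v\in\cF\data}\sum_iy_iv_i$. Jensen's inequality, followed by
Lemma~\ref{t:coin} with $p=\frac12$ and $\lambda=2\rho$, gives
\begin{equation*}
e^{l\rho^2}\le\sum_{v\in\cF\data}\bE_y\,e^{\rho\sum_iy_iv_i}
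\le|\cF\data|\cdot e^{l\rho^2/2}.
\end{equation*}
Taking logarithms proves the inequality. For the identity, a uniform
$\sigma\in\Sigma$ produces $2^k$ equally likely labelings $\sigma\data$, and has
min-risk zero exactly when $\sigma\data\in\cF\data$. Hence
$2^{-ei(\minrisk,0)}=|\cF\data|/2^k$.
$\blacksquare$

\begin{cor}[VC bound via falsification]\label{t:vcb}\eod
On the event of Theorem~\ref{t:holdout}, which has probability at least
$1-\delta$, every $f\in\cF$ satisfies
\begin{equation*}
\risk(f)\le\risk(f,\data,\slabel)
+\sqrt{2\ln2}\,\sqrt{1-\frac{ei(\minrisk,0)}{l}}
+\sqrt{\frac{\ln(1/\delta)}{l}}.
\end{equation*}
In particular \eqref{e:old-vc} holds.
\end{cor}

\noindent
Proof: Insert Proposition~\ref{t:vc} into Theorem~\ref{t:holdout} and use
$k\le l$.
$\blacksquare$

\begin{rem}
The same count gives the message length in Corollary 15 of \cite{balduzzi:11}.
There are $2^{|\X|-k}|\cF\data|$ unfalsified hypotheses, so under the uniform
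distribution on them each has code length $\cV(\cF,\data)+|\X|-k$.
\end{rem}

\subsection{Empirical Rademacher complexity}

In \cite{balduzzi:11} the empirical \textbf{Rademacher complexity} is an average
over hypotheses:
\begin{equation*}
\radem(\cF,\data):=\bE_\sigma\max_{f\in\cF}\frac1l\sum_{i=1}^l\sigma(x_i)f(x_i).
\end{equation*}
If the inputs are distinct, this equals $1-2\mu$. A sample from a finite set can
contain repeats, however, and a hypothesis gives all copies of an input the same
sign. A standard convexity argument shows that this can only increase the average.

\begin{prop}[misfit via the min-risk]\label{t:rad}\eod
With $\epsilon$ ranging over the values of the min-risk,
\begin{equation*}
1-2\mu(\cF,\data)\;\le\;\radem(\cF,\data)
\;=\;1-2\sum_\epsilon\epsilon\cdot2^{-ei(\minrisk,\epsilon)}.
\end{equation*}
\end{prop}

\noindent
Proof: By \eqref{e:corr}, $\radem(\cF,\data)=1-2\,\bE_\sigma\minrisk(\sigma)$. The
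equality follows, as in \cite{balduzzi:11}, because a uniform $\sigma$ has min-risk
$\epsilon$ with probability $2^{-ei(\minrisk,\epsilon)}$.

For the inequality, draw $y\in\Y^l$ uniformly. For each distinct input $x$ in the
sample, choose one of its positions $i$ uniformly, independently of $y$, and set
$\sigma(x)=y_i$. Give $\sigma$ independent uniform signs elsewhere. Then $\sigma$
is uniform on $\Sigma$. Given $y$, the mean of $\sigma(x)$ is the average of the
labels at the positions of $x$, so
$\bE[\risk(f,\data,\sigma\data)\,|\,y]=\risk(f,\data,y)$ for each $f$ by
\eqref{e:corr}. Therefore
$\bE[\minrisk(\sigma)\,|\,y]\le\min_{f\in\cF}\risk(f,\data,y)$. Averaging over $y$
gives $\bE_\sigma\minrisk(\sigma)\le\mu(\cF,\data)$.
$\blacksquare$

\begin{cor}[Rademacher bound via falsification]\label{t:radb}\eod
On the event of Theorem~\ref{t:holdout}, every $f\in\cF$ satisfies
\begin{equation*}
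\risk(f)\le\risk(f,\data,\slabel)
+\left[1-2\sum_\epsilon\epsilon\cdot2^{-ei(\minrisk,\epsilon)}\right]
+\sqrt{\frac{\ln(1/\delta)}{l}}.
\end{equation*}
In particular \eqref{e:old-rad} holds.
\end{cor}

\noindent
Proof: Insert Proposition~\ref{t:rad} into Theorem~\ref{t:holdout}.
$\blacksquare$

\section{Discussion}

The usual proofs pass from the observed gap to its expectation, from there to an
expected capacity, and from there back to the observed capacity. The first and
last steps call for concentration inequalities for nonlinear functions of the
sample. Inequality \eqref{e:average} relates the observed gap to the observed
capacity directly, so neither has to be shown to concentrate. What is left over is
an average of hold-out errors, and convexity reduces it to coin tossing.

The argument also explains the confidence term. Hoeffding's bound for one
predictor tested on $n$ fresh points is $\sqrt{\ln(1/\delta)/(2n)}$, and our term
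is its value at $n=l/2$, the average size of the held-out set. We do not claim that
this constant is optimal.

Finally, falsification now plays a part in the proof itself. The flipped labels
$\slabel^T$ describe observations that could have been made and were not. A
predictor that is accurate outside $T$ and inaccurate on $T$ would fit them well.
If the repertoire fits such alternatives badly on average, then for a typical $T$
it contains no such predictor, and accuracy on the data seen carries over to the
data unseen.

\end{document}
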